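# A Complexity Dichotomy for Weak Disjunction in Positive Programs with Monadic Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In answer set programming with weak disjunction, rules derive clauses from clauses and no disjunct is ever chosen. Deciding whether such a program has a consistent answer set is NP-complete even without negation-as-failure. We classify this problem for programs obtained by instantiating a fixed finite set of templates. A template is a finite set of rules over unary predicates, with weak disjunction and classical negation but without negation-as-failure. For every such set the problem is in P or NP-complete, with or without possibilistic weights, and a correct alternative can be computed from the templates. The case in which all rules are facts is the finite-domain constraint satisfaction dichotomy of Bulatov and Zhuk, which our proof uses. We extend it to recursive rules and constraints whose bodies test what is entailed. We also obtain dichotomies for brave and cautious reasoning about clauses of bounded length, under Turing reductions, and for recognizing globally consistent networks over any finite constraint language on a finite domain.

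## 1 Introduction

Answer set programming (ASP) describes a problem by rules that say what is known once other things are known. Bauters, Schockaert, De Cock and Vermeir (2015) interpreted such rules as constraints on possibility distributions. This led them to *weak disjunction*, under which a rule can establish $a\vee b$ without establishing either disjunct. The clause may then combine with other conclusions and trigger further rules. For programs without negation-as-failure, they proved that the existence of a consistent answer set is NP-complete. If classical negation is also excluded, the answer set can be computed in polynomial time.

These results do not tell us whether a particular encoding is tractable. In applications the rules are fixed and only the data vary, and the complexity then depends on how the rules interact.

As an illustration, take a plant whose pipes are arranged in loops of three. We write $in(x)$ and $out(x)$ when the inlet and the outlet of pipe $x$ are under pressure, and $up(x)$ when $x$ runs uphill. A loop needs a pipe that runs uphill and a pipe that does not. Every pipe must also be able to hold back pressure, so pressure at its inlet should not entail pressure at its outlet. For each loop $(x,y,z)$ we use the following rules, where an equivalence abbreviates two facts:

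$$
\begin{aligned}
&out(x)\leftrightarrow in(y),\qquad out(y)\leftrightarrow in(z),\qquad out(z)\leftrightarrow in(x)\\
&up(x)\vee up(y)\vee up(z)\leftarrow\\
&\neg up(x)\vee\neg up(y)\vee\neg up(z)\leftarrow\\
&\leftarrow \neg in(v)\vee out(v)\qquad\text{for } v\in\{x,y,z\}.
\end{aligned}
$$

Without the last line, consistency is the NP-complete problem not-all-equal 3SAT. With it, the problem is easy. The equivalences group the pipe ends into junctions, and the program is inconsistent if some pipe starts and ends at the same junction. Otherwise we can place the junctions at distinct heights, which satisfies every clause about $up$. Thus a condition on what is entailed about two predicates removes the hardness of a third. Inspecting the forms of the clauses would not reveal this.

Our main contribution classifies all encodings of this kind.

> **Theorem 1.** Let $\Gamma$ be a finite set of templates, each a finite positive clausal program over unary predicates. Deciding whether a union of instantiations of these templates has a consistent answer set is in P or NP-complete. An algorithm, given $\Gamma$, outputs an alternative that holds.

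There is no restriction on recursion, on the number of predicates, or on the way heads and bodies share atoms. Templates that consist of facts give exactly the finite-domain constraint satisfaction problems (CSPs). General templates also give problems, such as acyclicity, that are not CSPs over any finite domain. Our second contribution is a corresponding classification of brave and cautious reasoning about clauses of bounded length.

The proof uses the ordinal view of possibility theory. We list worlds from most to least plausible. For each small tuple of objects, we record the order in which its states first appear. Putting a block of worlds at the front of the list revises these rankings, and a block that shows all the states of a tuple erases that tuple's earlier ranking. We ask whether such revisions remain possible when blocks are replaced by solutions of a tractable finite-domain problem. If not, we obtain an NP-hardness reduction. If so, a sequence of revisions brings arbitrary local rankings into agreement, and this justifies a polynomial-time test.

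Section 2 recalls the notions that we need. Section 3 characterizes consistent programs by rankings and introduces revisions. Section 4 contains the complexity results. We discuss related work in Section 5 and conclude in Section 6. The longer proofs are in the appendix.

## 2 Background

### 2.1 Positive Clausal Programs

A *clause* is a disjunction of literals. A *positive clausal rule* has the form $e_0\leftarrow e_1,\dots,e_n$, where the $e_i$ are clauses. It is a *fact* if $n=0$, and a *constraint* if $e_0$ is the empty clause. A *positive clausal program* is a finite set of such rules.

A set $Z$ of worlds *entails* a clause if all its worlds satisfy the clause. It is a *model* of a rule if it entails the head whenever it entails all body clauses. The empty set is a model. A union of models is also a model, since a body entailed by the union is entailed by each part. Hence every program $P$ has a greatest model $\mathrm{Ans}(P)$. Its characteristic function is the answer set of Bauters et al. (2015).

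We call $P$ *consistent* if $\mathrm{Ans}(P)\ne\emptyset$. *Cautious reasoning* asks whether $\mathrm{Ans}(P)$ entails a given clause. *Brave reasoning* asks whether, in addition, $P$ is consistent.

A rule with weight $\lambda\in\,]0,1]$ requires
$$\mathcal N(e_0)\ge\min(\mathcal N(e_1),\dots,\mathcal N(e_n),\lambda),$$
where $\mathcal N$ is the necessity measure of a possibility distribution $\pi$. Let $P_\lambda$ consist of the rules of weight at least $\lambda$. Then $\pi$ satisfies all these inequalities iff $\{\omega\mid\pi(\omega)>1-\lambda\}$ is a model of $P_\lambda$ for every $\lambda>0$. For the least specific such $\pi$, these sets are the $\mathrm{Ans}(P_\lambda)$. This distribution is normalized iff the unweighted program is consistent, and it gives $\mathcal N(e)\ge\lambda$ iff $\mathrm{Ans}(P_\lambda)$ entails $e$. We can therefore work without weights.

### 2.2 Constraint Satisfaction

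A *polymorphism* of a relational structure is an operation that preserves each relation when applied coordinatewise. A *Siggers operation* is a 4-ary operation satisfying
$$f(a,a,a,a)=a,\qquad f(a,b,c,a)=f(b,a,b,c).$$
A structure $J$ *contains* $T$ if its domain and relations include those of $T$. A *retraction* is a homomorphism $J\to T$ that fixes $T$ pointwise.

**Fact 1.** Let $T$ be a finite structure with finitely many relations.

(a) If $T$ has a Siggers polymorphism, the existence of a homomorphism from a given structure to $T$ is decidable in polynomial time (Bulatov 2017; Zhuk 2020).

(b) Otherwise, deciding whether a given structure containing $T$ retracts onto $T$ is NP-complete (Bulatov et al. 2005; Siggers 2010; Kearnes et al. 2014).

### 2.3 Words and Ramsey Theory

Let $A$ be a finite alphabet and write $[N]=\{1,\dots,N\}$. We view a tuple $\bar u=(u_1,\dots,u_k)$ of words in $A^N$ as a matrix with $N$ *columns* from $A^k$. Its *type* $\mathrm{tp}(\bar u)$ is the set of its columns. Its *ranking* $\mathrm{rk}(\bar u)$ lists the distinct columns in order of first occurrence.

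For a surjection $\theta:[N]\to[M]$ and $u\in A^M$, we write $u\theta$ for $u\circ\theta\in A^N$. Note that $\mathrm{tp}(\bar u\theta)=\mathrm{tp}(\bar u)$. Concatenation is written $u\cdot v$, and maps are applied to tuples entrywise.

**Lemma 1.** Fix $A$, $k$, $M$ and a finite set of colours. For all $N$ above a computable bound, and every colouring $\chi$ of the $k$-tuples of words in $A^N$, there is a surjection $\theta:[N]\to[M]$ such that $\chi(\bar u\theta)$ depends only on $\mathrm{rk}(\bar u)$.

*Proof.* Graham and Rothschild (1971) proved the following. Given $a\le M$ and a number of colours, let $N$ be large enough and colour the partitions of $[N]$ into $a$ classes. Then some partition into $M$ classes has all its coarsenings with $a$ classes of one colour.

A tuple of words is determined by its ranking and by the partition of its positions according to equal columns. Colour each partition by the list of the values of $\chi$ over all possible rankings. Apply the theorem successively for $a=1,\dots,M$, and let $\theta$ number the resulting classes in the order of their least elements. A suitable bound can be found by exhaustive search. ∎

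## 3 Characterizing Consistency using Rankings

### 3.1 Templates and Solutions

**Definition 1.** Fix finitely many unary predicates. A *template* $R(z_1,\dots,z_r)$ is a positive clausal program whose atoms have the form $p(z_i)$. An *instantiation* $R(x_1,\dots,x_r)$ replaces the parameters by objects, which need not be distinct. For a finite set $\Gamma$ of templates, a *$\Gamma$-program* consists of a finite set $X$ of objects and a list of instantiations. The problem $\mathrm{Exist}(\Gamma)$ asks whether the union of these instantiations is consistent.

Equivalently, we study the data complexity of non-ground positive clausal programs whose derived predicates are unary and whose rules are each guarded by one database atom containing all their variables.

**Example 1.** Let $R(x,y)$ consist of the fact $p(x)\vee\neg p(y)\leftarrow$ and the constraint $\leftarrow\neg p(x)\vee p(y)$. A program built from $R$ is consistent iff its instantiations form an acyclic digraph. This is not a finite-domain CSP. A finite digraph to which all transitive tournaments map has a loop, and then every digraph maps to it.

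From now on $\Gamma$ is fixed. By adding unused parameters we give all templates the same arity $r\ge1$. Let $A$ be the set of truth assignments to the predicates, so that a world is a map $X\to A$ and a model of a template is a subset of $A^r$. A set of worlds is a model of a $\Gamma$-program iff, for every instantiation $R(\bar x)$, its projection to $\bar x$ is a model of $R$.

**Lemma 2.** A family of subsets of $A^r$ is the set of models of a template iff it contains $\emptyset$ and is closed under union.

*Proof.* Necessity was noted in Section 2.1. For sufficiency, let $e_t$ be the clause that is false exactly at $t\in A^r$, and let $S^\circ$ be the greatest member of the family contained in $S$. Take the rule $e_t\leftarrow\{e_{t'}\mid t'\notin S\}$ for all $S\subseteq A^r$ and $t\in S\setminus S^\circ$. Members of the family satisfy these rules, while any other $S$ violates the rules written for it. ∎

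It is convenient to list the worlds of a model as the columns of a matrix.

**Definition 2.** A *solution* of a $\Gamma$-program is a map $s:X\to A^\ell$, for some $\ell\ge1$, such that $\mathrm{tp}(s(\bar x))$ is a model of $R$ for every instantiation $R(\bar x)$.

A program is consistent iff it has a solution. In constructions we also allow *links* $x=y$, which require $s(x)=s(y)$. They can be removed in polynomial time by identifying objects. To *attach* a program $G$ with distinguished tuple $\bar g$ to a tuple $\bar x$, we add a fresh copy of $G$ and link $\bar g$ to $\bar x$.

**Lemma 3.**

(a) The concatenation of two solutions of a program is a solution.

(b) Suppose $s$ solves $P$, $s'$ solves $G$, and $\mathrm{tp}(s(\bar x))=\mathrm{tp}(s'(\bar g))$. After attaching $G$ to $\bar x$, there is a solution that gives every tuple of $P$ the same type as $s$ does.

*Proof.* Part (a) is closure under union. For (b), use one column for every pair of a column of $s$ and a column of $s'$ that agree on $\bar x$ and $\bar g$. ∎

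### 3.2 Local Rankings

Put $k=2r$ and $m=|A|^k$. Unless stated otherwise, a *type* is now a nonempty subset of $A^k$, and a *ranking* is a linear ordering of a type. A type *satisfies* $R$ if the first halves of its tuples form a model of $R$.

For $\tau:[k]\to[k]$ and any $k$-tuple $t$, let $t^\tau=(t_{\tau(1)},\dots,t_{\tau(k)})$. We extend this notation to types elementwise. For a ranking $\rho$, we obtain $\rho^\tau$ by applying $\tau$ to each entry and keeping first occurrences.

**Proposition 1.** A $\Gamma$-program is consistent iff there are rankings $\rho_{\bar x}$, for $\bar x\in X^k$, such that

1. $\rho_{\bar x^\tau}=(\rho_{\bar x})^\tau$ for all $\bar x$ and $\tau$; and
2. for every instantiation $R(\bar d)$, the type ordered by $\rho_{\bar d\bar d}$ satisfies $R$.

*Proof.* Given a solution $s$, take $\rho_{\bar x}=\mathrm{rk}(s(\bar x))$.

Conversely, for $\bar d\in X^r$ let $S_{\bar d}$ be the set of first halves in $\rho_{\bar d\bar d}$. By condition 1, the first halves in $\rho_{\bar d\bar y}$ form $S_{\bar d}$, the second halves form $S_{\bar y}$, and the entries of $\rho_{\bar d\bar d}$ have equal halves.

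For $t\in S_{\bar d}$ we define a world $\omega_{\bar d,t}$. To evaluate it at $y$, find the first entry of $\rho_{\bar d\,y\cdots y}$ whose first half is $t$, and take its last coordinate. By condition 1, for any $\bar y\in X^r$ the first entry of $\rho_{\bar d\bar y}$ with first half $t$ has second half $\omega_{\bar d,t}(\bar y)$. Thus $\omega_{\bar d,t}(\bar y)\in S_{\bar y}$ and $\omega_{\bar d,t}(\bar d)=t$. The set of all these worlds therefore has projection exactly $S_{\bar y}$ on every $\bar y$. By condition 2 it is a model. ∎

### 3.3 Transformations of Types

Different solutions may give a tuple different types. We next identify types that can always be restored. Let $B_N$ be the program whose objects are the words in $A^N$, and which contains $R(\bar u)$ whenever $\mathrm{tp}(\bar u)$ is a model of $R$. The identity map solves $B_N$.

**Definition 3.** A solution $s$ of $B_N$ *induces* a map $\varphi$ on types if $\mathrm{tp}(s(\bar u))=\varphi(\mathrm{tp}(\bar u))$ for all $k$-tuples $\bar u$. We call $\varphi$ a *transformation* if, for every $N$, some solution of $B_N$ induces it. The set of transformations is denoted by $\Phi$.

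If $s:X\to A^\ell$ solves any program, composing it with a solution of $B_\ell$ gives another solution. In this way we can *apply* $\varphi\in\Phi$ to $s$, which replaces every type $S$ by $\varphi(S)$. In particular, $\Phi$ is closed under composition. It also contains the identity.

Every type occurs in $B_N$ when $N\ge m$. Hence any map $\varphi$ induced on such a $B_N$ preserves satisfaction of each template and has $\varphi(S^\tau)=\varphi(S)^\tau$.

**Lemma 4.** There is a computable $N_0\ge m$ with the following property. If a solution of some $B_N$ with $N\ge N_0$ induces $\varphi$, then $\varphi\in\Phi$. Moreover, there is a function $H$ with values in $A$ such that, for all $k$-tuples $\bar u,\bar v$ of words of a common length and all $t\in\varphi(\mathrm{tp}(\bar u))$, the tuple
$$\big(H(\mathrm{rk}(\bar u,v_i),t)\big)_{i\in[k]}$$
belongs to $\varphi(\mathrm{tp}(\bar v))$, and equals $t$ when $\bar v=\bar u$.

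The proof is in Appendix A.1.

**Lemma 5.** One can compute a transformation $\varepsilon$, with image $\mathcal V$, and programs $G_V$ with distinguished $k$-tuples, for $V\in\mathcal V$, such that:

(a) for every $\varphi\in\Phi$ there is a $\psi\in\Phi$ with $\psi(\varphi(V))=V$ for all $V\in\mathcal V$;

(b) some solution of $G_V$ gives the distinguished tuple type $V$, and every solution gives it a type contained in $V$.

The proof is in Appendix A.2. We fix $\varepsilon$, $\mathcal V$ and the programs $G_V$.

### 3.4 Revisions

**Definition 4.** The structure $W$ has domain $A^m$ and, for every $V\in\mathcal V$, the $k$-ary relation
$$V^W=\{\bar b\mid \mathrm{tp}(\bar b)\subseteq V\}.$$
A *block structure* is a finite structure containing $W$. Homomorphisms between block structures are required to fix $A^m$ pointwise.

A map $X\to A^m$ describes a block of $m$ worlds. The additional elements of a block structure act as substitutes for such blocks. The next definition says when they are good enough to revise a list of worlds.

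**Definition 5.** An *$n$-revision* for a block structure $J$ is a map $\gamma:J\times A^n\to A^L$, for some $L$, with the following properties for every $V\in\mathcal V$. Here $\bar u$ ranges over the $k$-tuples of words in $A^n$ of type $V$.

- **(R1)** If $\bar j\in V^J$, then $\mathrm{tp}(\gamma(\bar j,\bar u))=V$.
- **(R2)** If $\bar b\in(A^m)^k$ has type exactly $V$, then $\mathrm{rk}(\gamma(\bar b,\bar u))$ does not depend on $\bar u$.

Let $\mathcal J_n$ be the class of block structures that have an $n$-revision, and let $\mathcal J_\infty=\bigcap_n\mathcal J_n$.

**Example 2.** The map $\gamma(b,u)=b\cdot u$ makes the worlds of the block more plausible than all earlier ones. It is an $n$-revision for $W$ for every $n$. Hence $W\in\mathcal J_\infty$.

Repeating the last letter of $u$ shows that $\mathcal J_{n+1}\subseteq\mathcal J_n$. If there is a homomorphism $J\to J'$ and $J'$ belongs to one of these classes, then so does $J$. A member $T$ of a class is *saturated* if every homomorphism from $T$ to a member of that class has a left inverse.

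**Lemma 6.** Let $\mathcal C$ be $\mathcal J_\infty$ or one of the $\mathcal J_n$. Every member of $\mathcal C$ has a homomorphism to a saturated member of $\mathcal C$. For finite $n$, membership in $\mathcal J_n$ and saturation in $\mathcal J_n$ are decidable.

The proof is in Appendix A.3. We can now state the alternative that underlies the classification.

**Proposition 2.** At least one of the following holds.

- **(E)** Some $E\in\mathcal J_\infty$ has a Siggers polymorphism.
- **(H)** For some $n$, a saturated member of $\mathcal J_n$ has no Siggers polymorphism.

*Proof.* For a block structure $J$, let $J^+$ be the quotient of $J^4$ by all identifications $(a,b,c,a)\sim(b,a,b,c)$. Identified tuples have the same set of entries, so the diagonal map $J\to J^+$ is injective and makes $J^+$ a block structure. Its left inverses are exactly the Siggers polymorphisms of $J$. A homomorphism $J\to T$ induces one from $J^+$ to $T^+$.

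By Example 2 and Lemma 6, $\mathcal J_\infty$ has a saturated member $E$. Suppose $E$ has no Siggers polymorphism. Then $E^+\notin\mathcal J_\infty$, so $E^+\notin\mathcal J_n$ for some $n$. Map $E$ to a saturated member $T$ of $\mathcal J_n$. A Siggers polymorphism of $T$ would give homomorphisms $E^+\to T^+\to T$, and hence $E^+\in\mathcal J_n$. Thus (H) holds. ∎

## 4 Complexity Results

We treat answer set existence first, starting with hardness. Table 1 places the result among those already known.

**Table 1.** Existence of a consistent answer set for positive clausal programs.

| Programs | Complexity | Reference |
|---|---|---|
| unrestricted | NP-complete | Bauters et al. (2015) |
| no classical negation | P | Bauters et al. (2015) |
| fixed templates, facts only | P or NP-complete | Bulatov (2017), Zhuk (2020) |
| fixed templates | P or NP-complete | Theorem 1 |

**Proposition 3 (answer set existence; hardness).** If (H) holds, then $\mathrm{Exist}(\Gamma)$ is NP-hard.

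The proof is in Appendix A.4. A program cannot prescribe an ordering of its worlds, so it cannot enforce (R2) directly. The reduction instead places many copies of its input on one large $B_N$. Lemma 1 then finds a copy on which (R2) holds.

Now suppose that (E) holds, and let $f$ be a Siggers polymorphism of $E$. For a finite nonempty set $D$, let $\mathcal M(D)$ be the set of maps $E^D\to E$ obtained from the evaluations $h\mapsto h(d)$ by closing under pointwise application of $f$. A map $q:D\to D'$ sends $\mu\in\mathcal M(D)$ to $q_*\mu\in\mathcal M(D')$, where $(q_*\mu)(h)=\mu(h\circ q)$.

**Definition 6.** A *network* over $D$ is a family $C=(C_{\bar y})_{\bar y\in X^k}$ of subsets of $D^k$. A *relaxed solution* assigns some $\mu_y\in\mathcal M(D)$ to every $y\in X$, subject to the following condition. For each $\bar y$, the set $C_{\bar y}$ is nonempty and some $\nu\in\mathcal M(C_{\bar y})$ has $(\mathrm{pr}_i)_*\nu=\mu_{y_i}$ for all $i\in[k]$.

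An ordinary solution, meaning a map $X\to D$ that sends each $\bar y$ into $C_{\bar y}$, gives a relaxed solution by taking evaluations. For $D=A$, relaxed solvability is a CSP over the fixed finite set $\mathcal M(A)$. Its finitely many relations are preserved by pointwise application of $f$. It is therefore in P by Fact 1(a).

Write $C[\bar x:t',\,\bar y:t]$ for the network obtained by intersecting $C_{\bar x}$ with $\{t'\}$ and $C_{\bar y}$ with $\{t\}$. Our algorithm starts with $U_{\bar x}=A^k$ for all $\bar x\in X^k$ and repeats the following deletions until none applies.

1. For any $\bar x$ and $\tau$, delete $t$ from $U_{\bar x}$ if $t^\tau\notin U_{\bar x^\tau}$. Delete $t$ from $U_{\bar x^\tau}$ if $t\notin(U_{\bar x})^\tau$.
2. For an instantiation $R(\bar d)$, take the greatest model of $R$ contained in the set of first halves of $U_{\bar d\bar d}$. Delete the tuples whose first half is outside that model.
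3. For any $\bar x$ and $\bar y$, delete $t$ from $U_{\bar y}$ if there is no $t'$ for which $U[\bar x:t',\,\bar y:t]$ has a relaxed solution.

The algorithm accepts iff all sets $U_{\bar x}$ remain nonempty.

**Proposition 4 (answer set existence; membership).** If (E) holds, this algorithm decides $\mathrm{Exist}(\Gamma)$ in polynomial time. It suffices that $E$ has a Siggers polymorphism and an $n_E$-revision, for a number $n_E$ computable from $E$.

The proof is in Appendix A.5.

*Proof of Theorem 1.* A solution remains a solution if we keep one witnessing column for each instantiation and each tuple in its type. Hence $\mathrm{Exist}(\Gamma)$ is in NP. Propositions 2, 3 and 4 give the dichotomy.

To compute a correct alternative, search in parallel for a witness of (H) and for a structure $E\in\mathcal J_{n_E}$ with a Siggers polymorphism. Both can be recognized by Lemma 6, and the search ends by Proposition 2. ∎

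By Section 2.1, the classification is unchanged if the input assigns arbitrary positive weights to the rules and we ask for a normalized answer set. We turn to the other reasoning tasks.

**Corollary 1 (brave and cautious reasoning).** Fix $\Gamma$ and $w\ge2$. For $\Gamma$-programs and clauses with at most $w$ literals, brave and cautious reasoning are both in P or both NP-hard under polynomial-time Turing reductions. The same alternative holds for queries $\mathcal N(e)\ge\lambda$ when each instantiation carries one weight.

*Proof.* Let $\Gamma_w$ extend $\Gamma$ with the templates $\leftarrow e$ for all clauses $e$ with at most $w$ literals. There are finitely many up to renaming. A program $P\cup\{\leftarrow e_1,\dots,\leftarrow e_q\}$ is consistent iff $P$ is consistent and $\mathrm{Ans}(P)$ entails no $e_i$. Consistency of $P$ can be tested cautiously with the empty clause, or bravely with a tautology. Thus both tasks are Turing equivalent to $\mathrm{Exist}(\Gamma_w)$. In the weighted case, each $P_\lambda$ is again a $\Gamma$-program. ∎

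When all bounds $w$ are considered together, there is a direct criterion. Call a program *Siggers-closed* if there are Siggers operations $f_x$ on $A$, one for each object, such that for all $\omega_1,\dots,\omega_4$ in its answer set the world $x\mapsto f_x(\omega_1(x),\dots,\omega_4(x))$ is also in its answer set.

**Proposition 5 (brave and cautious reasoning; criterion).** If every $\Gamma$-program is Siggers-closed, then brave and cautious reasoning are in P for every fixed bound $w$ on the length of the clause. Otherwise, cautious reasoning is coNP-complete for some $w$.

The proof is in Appendix A.6. The operations may vary with the program and need not be supplied to the algorithm. Nothing is assumed about the theories that arise at intermediate stages of a derivation.

Finally, call a CSP instance *globally consistent* if every tuple of every constraint extends to a solution.

**Corollary 2.** For every finite set of nonempty relations on a finite domain, recognizing the globally consistent instances over these relations is in P or NP-complete.

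*Proof.* Embed the domain in $A$. By Lemma 2, each relation $S$ has a template whose models are exactly $\emptyset$ and $S$. An instance is globally consistent iff the corresponding program is consistent. ∎

## 5 Related Work

### 5.1 Classifications in Logic Programming

Positive clausal programs can be read as default theories without justifications (Reiter 1980). Chapdelaine et al. (2007) and Beyersdorff et al. (2012) classified default reasoning according to the relations or connectives allowed in formulas. Truszczyński (2011) classified ordinary disjunctive programs according to the numbers of atoms in the parts of a rule. Templates also fix how formulas share atoms and which rules occur together. The example in Section 1 shows that this changes the complexity.

### 5.2 Constraint Satisfaction

The closest earlier work is that of Bodirsky and Hils (2012) on set constraints. If we identify an atom with the set of worlds in which it holds, templates with a single predicate become their *outer Horn* relations. Lemma 3(a) corresponds to their closure property for these relations. They identified a maximal tractable class of set constraints. Theorem 1 classifies every finite outer Horn language, including those whose variables range over tuples of sets of any fixed length. Allowing tuples is the step that leads, in the case of facts, from the theorem of Schaefer (1978) to that of Bulatov and Zhuk.

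Our problems are CSPs of $\omega$-categorical structures, a class for which there is no general dichotomy (Bodirsky and Grohe 2008; see also Bodirsky et al. 2026). The Bodirsky–Pinsker conjecture predicts one for reducts of finitely bounded homogeneous structures. The atomless Boolean algebra, which underlies our problems, is outside that class. Barto et al. (2019) showed that it satisfies the usual pseudo-Siggers condition although its CSP with disequality is NP-hard.

Global consistency is NP-complete in general (Honeyman et al. 1980; see also Gottlob 2012). Corollary 2 classifies it for each fixed finite language.

### 5.3 Proof Techniques

Our use of Lemma 1 follows the method of canonical functions (Bodirsky et al. 2013). Proposition 1 is analogous to the reduction to finite type structures of Bodirsky and Mottet (2016). Relaxed solutions are homomorphisms to the free structures of Barto et al. (2021).

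Testing relaxations after fixing values is the idea behind singleton algorithms (Ciardo and Živný 2023). Zhuk (2025) analysed such algorithms with the Hales–Jewett theorem. Operations that depend on the variable, and the reduction in Proposition 5, come from the lifted languages of Kolmogorov et al. (2015) and Takhanov (2017). What we add is the notion of a revision, together with the saturation argument that makes it yield either an algorithm or a hardness proof.

## 6 Conclusions

For positive programs with weak disjunction, every finite set of templates over unary predicates has an existence problem that is in P or NP-complete. The classification is effective and is not affected by possibilistic weights. Although the problem has no weights in its basic form, plausibility orderings are central to the proof, since they allow local information about an answer set to be assembled into worlds.

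The constants obtained from Ramsey theory are very large, so we make no claim of practical efficiency. Our results do not cover templates with negation-as-failure, strong disjunction or predicates of higher arity.

## Appendix A. Proofs

### A.1 Proof of Lemma 4

Let $s$ solve $B_N$ and induce $\varphi$. For $t\in\varphi(\mathrm{tp}(\bar u))$, let $\ell(\bar u,t)$ be the first position at which $s(\bar u)$ has column $t$. Colour the $(k+1)$-tuple $(\bar u,v)$ by the function that sends each such $t$ to the letter of $s(v)$ at $\ell(\bar u,t)$.

Choose $N_0$ so that Lemma 1 applies to this colouring with $M=|A|^{2k}$, and let $\theta$ be the resulting surjection. Define $H(\mathrm{rk}(\bar u,v),\cdot)$ to be the colour of $(\bar u\theta,v\theta)$.

Any pair $(\bar u,\bar v)$ has the same joint ranking as a pair of length $M$, so it suffices to check the claim for that length. The tuple displayed in the lemma is then the column of $s(\bar v\theta)$ at position $\ell(\bar u\theta,t)$. It belongs to $\varphi(\mathrm{tp}(\bar v))$, and it equals $t$ if $\bar v=\bar u$.

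For an arbitrary $N'$, send $v\in A^{N'}$ to the word whose letters are $H(\mathrm{rk}(\bar u,v),t)$, with one position for each $k$-tuple $\bar u$ in $A^{N'}$ and each $t\in\varphi(\mathrm{tp}(\bar u))$. By the two properties of $H$, this map changes every type $S$ into $\varphi(S)$. It solves $B_{N'}$ because $\varphi$ preserves satisfaction of templates. Thus $\varphi\in\Phi$. ∎

### A.2 Proof of Lemma 5

A *gadget* for a type $S$ is a program with a distinguished tuple that has type $S$ in some solution. Its *range* is the projection of its answer set to that tuple. The range is the greatest type that a solution can give the tuple.

By Lemma 3(b), attaching one gadget for $S$ to another gives a gadget for $S$ whose range is contained in both ranges. Hence there is a least range $\sigma(S)$, attained by some gadget $F_S$.

Attach $F_{\mathrm{tp}(\bar u)}$ to every $k$-tuple $\bar u$ of $B_N$. By Lemma 3(b), the resulting program with distinguished tuple $\bar u$ is a gadget for $\mathrm{tp}(\bar u)$. Its range contains $\sigma(\mathrm{tp}(\bar u))$ by the definition of $\sigma$, and the attached gadget gives the reverse inclusion. Listing the worlds of its answer set therefore gives a solution of $B_N$ that induces $\sigma$. Thus $\sigma\in\Phi$.

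Among the transformations of the form $\sigma\varphi$ with $\varphi\in\Phi$, choose $\varepsilon$ with the fewest types in its image $\mathcal V$. Every $V\in\mathcal V$ equals some $\sigma(S)$, and $G_V=F_S$ satisfies (b).

For $\varphi\in\Phi$, the transformation $\varepsilon\varphi\varepsilon$ is of the same form, and its image is contained in $\mathcal V$. By minimality, $\varepsilon\varphi$ permutes $\mathcal V$. If this permutation has order $q$, then $\psi=(\varepsilon\varphi)^{q-1}\varepsilon$ satisfies (a).

By Lemma 4, we can compute $\Phi$ by inspecting the finitely many models of $B_{N_0}$. Conditions (a) and (b) are then decidable, so suitable $\varepsilon$ and $G_V$ can be found by search. ∎

### A.3 Proof of Lemma 6

We first show that every member of $\mathcal C$ maps to a member whose size is at most a constant depending only on $\mathcal C$.

*The class $\mathcal J_n$.* Let $\gamma$ be an $n$-revision for $J$. Suppose that $\bar b\in(A^m)^k$ and $\bar u$ have the same type $V\in\mathcal V$, and let $t\in V$. Write $\ell(\bar b,\bar u,t)$ for the first position at which $\gamma(\bar b,\bar u)$ has column $t$. Call these positions *essential*. Their number is bounded in terms of $n$.

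*Shorten* $\gamma$ by deleting all other positions from each $\gamma(j,u)$ and appending $u$. Property (R1) is preserved, because the remaining columns lie in $V$ and the appended columns cover $V$. The rankings in (R2) are unchanged, because all their first occurrences were kept.

There are now boundedly many functions $\gamma(j,\cdot)$. Identify elements of $J\setminus A^m$ that have the same function, and take the images of the relations. This gives a block structure of bounded size for which the shortened map is an $n$-revision.

*The class $\mathcal J_\infty$.* Fix $J\in\mathcal J_\infty$ and $n$. Take an $N$-revision $\gamma$ with $N$ large. Colour $(\bar u,v)$ by the table that records, for all $j\in J$ and all applicable $\bar b$ and $t$, the letter of $\gamma(j,v)$ at $\ell(\bar b,\bar u,t)$. Lemma 1 gives a surjection $\theta:[N]\to[n]$.

The map $\gamma'(j,v)=\gamma(j,v\theta)$ is an $n$-revision. Its essential positions are the $\ell(\bar b,\bar u\theta,t)$. At such a position, the letter of $\gamma'(j,v)$ has the form
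$$c_j(\mathrm{rk}(\bar u,v),\bar b,t).$$
The number of possible functions $c_j$ is independent of both $J$ and $n$. After shortening $\gamma'$, we can identify elements of $J\setminus A^m$ that have the same $c_j$.

Thus, for every $n$, some quotient of $J$ lies in $\mathcal J_n$ and has size bounded independently of $J$ and $n$. Since $J$ has finitely many quotients, one of them works for infinitely many $n$. That quotient lies in $\mathcal J_\infty$.

*Saturation.* Given $J\in\mathcal C$, consider the members of bounded size to which it maps. There are finitely many up to isomorphism. Choose one that is maximal in the homomorphism preorder, and let $T$ be a smallest member homomorphically equivalent to it.

The image of an endomorphism of $T$ is an equivalent member of $\mathcal C$. Hence every endomorphism of $T$ is bijective, and is therefore an automorphism.

Let $g:T\to J'$ with $J'\in\mathcal C$. The structure $J'$ maps to a member of bounded size, which maps to $T$ by maximality. This gives $h:J'\to T$, and $(hg)^{-1}h$ is a left inverse of $g$. So $T$ is saturated.

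For finite $n$, shortening gives a computable bound on $L$, so membership in $\mathcal J_n$ is decidable. To decide saturation it suffices to check the homomorphisms to members of bounded size. ∎

### A.4 Proof of Proposition 3

Let $T$ be saturated in $\mathcal J_n$ and have no Siggers polymorphism. Fix an $n$-revision $\gamma:T\times A^n\to A^L$. We reduce the retraction problem for $T$, which is NP-hard by Fact 1(b), to $\mathrm{Exist}(\Gamma)$.

*The construction.* For $J$ containing $T$ and $N\ge L$, we extend $B_N$ to a program $B_N[J]$. For every surjection $\theta:[N]\to[L]$, every $j\in J$ and every $u\in A^n$, there is an object $\langle\theta,j,u\rangle$. If $j\in T$, this is the object $\gamma(j,u)\theta$ of $B_N$. Otherwise it is new. For each $\theta$, each $V\in\mathcal V$, each $\bar j\in V^J$ and each $\bar u$ of type $V$, attach $G_V$ to $\langle\theta,\bar j,\bar u\rangle$.

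A surjection $\eta:[N]\to[M]$, with $M\ge L$, maps $B_M[J]$ into $B_N[J]$ by
$$v\mapsto v\eta,\qquad\langle\theta,j,u\rangle\mapsto\langle\theta\eta,j,u\rangle,$$
and sends attached copies to the corresponding copies. Solutions can be pulled back along this map.

Choose $M\ge N_0$ so large that Lemma 1 gives surjections $[M]\to[L]$ when the colours are rankings. Then choose $N$ so large that it gives surjections $[N]\to[M]$ when the colours are types. These constants do not depend on $J$, so $B_N[J]$ can be built in polynomial time. We claim that it is consistent iff $J$ retracts onto $T$.

*From a retraction to a solution.* Let $g$ be a retraction. Assign each word of $B_N$ to itself, and assign $\gamma(g(j),u)\theta$ to $\langle\theta,j,u\rangle$. By (R1), every tuple to which $G_V$ is attached receives type $V$. Lemmas 5(b) and 3(b) give a solution of $B_N[J]$.

*From a solution to a retraction.* Let $s$ solve $B_N[J]$. Colour the $k$-tuples $\bar v$ of $B_N$ by $\mathrm{tp}(s(\bar v))$. Applying Lemma 1 and pulling back, we obtain a solution $s_1$ of $B_M[J]$ in which $\mathrm{tp}(s_1(\bar v))$ depends only on $\mathrm{rk}(\bar v)$, for $\bar v$ in $B_M$.

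Concatenate the pullbacks of $s_1$ along all permutations of $[M]$. By Lemma 3(a) this is a solution $s_2$. Permuting the columns of $\bar v$ produces every ranking of its type, so $\mathrm{tp}(s_2(\bar v))$ depends only on $\mathrm{tp}(\bar v)$. By Lemma 4, the induced map $\varphi$ belongs to $\Phi$.

Apply to $s_2$ the transformation $\psi$ of Lemma 5(a). The resulting solution $s_3$ of $B_M[J]$ satisfies
$$\mathrm{tp}(s_3(\bar v))=\mathrm{tp}(\bar v)\quad\text{for all }\bar v\text{ in }B_M\text{ with }\mathrm{tp}(\bar v)\in\mathcal V.\tag{1}$$

Use Lemma 1 again to choose $\theta:[M]\to[L]$ such that $\mathrm{rk}(s_3(\bar v\theta))$ depends only on $\mathrm{rk}(\bar v)$. Define
$$\gamma'(j,u)=s_3(\langle\theta,j,u\rangle)\cdot u.$$
We show that $\gamma'$ is an $n$-revision for $J$. Let $\bar u$ have type $V\in\mathcal V$.

If $\bar j\in V^J$, the attached copy of $G_V$ forces the columns of $s_3(\langle\theta,\bar j,\bar u\rangle)$ into $V$. The appended columns cover $V$. This proves (R1).

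If $\bar b\in(A^m)^k$ has type $V$, then $\gamma(\bar b,\bar u)$ has type $V$ and a ranking independent of $\bar u$. By (1) and the choice of $\theta$, the same holds for $s_3(\gamma(\bar b,\bar u)\theta)$. Appending $\bar u$ introduces no new column. This proves (R2).

Hence $J\in\mathcal J_n$. Since $T$ is saturated, the inclusion of $T$ in $J$ has a left inverse, which is a retraction. ∎

### A.5 Proof of Proposition 4

There are at most $m|X|^k$ deletions, and each can be found in polynomial time.

Suppose the program has a solution $s$. Each deletion preserves the inclusions $\mathrm{tp}(s(\bar x))\subseteq U_{\bar x}$. For rule 1 this is immediate. For rule 2 it holds because $\mathrm{tp}(s(\bar d))$ is a model of $R$. For rule 3, each column of $s$ is an ordinary solution of $U$. So the algorithm accepts.

Suppose conversely that the algorithm accepts. Put $V_{\bar x}=\varepsilon(U_{\bar x})\in\mathcal V$. Since rules 1 and 2 no longer apply,
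$$V_{\bar x^\tau}=(V_{\bar x})^\tau,\qquad V_{\bar d\bar d}\text{ satisfies }R\text{ for each instantiation }R(\bar d).\tag{2}$$

*Step 1: constructing blocks.* We show that for every $\bar x\in X^k$ there is a map $g_{\bar x}:X\to E$ such that

- (i) $g_{\bar x}(\bar y)\in(V_{\bar y})^E$ for all $\bar y\in X^k$;
- (ii) $g_{\bar x}(\bar x)$ lies in $(A^m)^k$ and has type exactly $V_{\bar x}$.

Fix $\bar x$. Since rule 3 no longer applies, for every $\bar y$ and $t\in U_{\bar y}$ we can choose a network $U[\bar x:t',\,\bar y:t]$ with a relaxed solution. List these networks as $C^1,\dots,C^q$. Let $C$ be their product over $A^q$. That is, $C_{\bar y}$ consists of the tuples of words whose $i$th column belongs to $C^i_{\bar y}$ for every $i$.

Every member of $C_{\bar y}$ has type exactly $U_{\bar y}$, since each element of $U_{\bar y}$ is prescribed in some factor. The set $C_{\bar x}$ consists of a single tuple $\bar u$, since $\bar x$ is fixed in every factor.

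The network $C$ has a relaxed solution. Indeed, for $\mu\in\mathcal M(D)$ and $\mu'\in\mathcal M(D')$, define
$$(\mu\otimes\mu')(h)=\mu\big(d\mapsto\mu'(h(d,\cdot))\big).$$
This belongs to $\mathcal M(D\times D')$. For maps $\alpha$ on $D$ and $\beta$ on $D'$ we have $(\alpha\times\beta)_*(\mu\otimes\mu')=\alpha_*\mu\otimes\beta_*\mu'$. So applying $\otimes$ to the relaxed solutions of the factors, and to their witnesses $\nu$, gives a relaxed solution $(\mu_y)$ of $C$.

List $V_{\bar x}$ as $t_1,\dots,t_m$, with repetitions if necessary. Let $H$ be the function that Lemma 4 provides for $\varepsilon$, and define $h:A^q\to A^m\subseteq E$ by
$$h(v)=H(\mathrm{rk}(\bar u,v),t_1)\cdots H(\mathrm{rk}(\bar u,v),t_m).$$
By Lemma 4, $h$ maps $C_{\bar y}$ into $(V_{\bar y})^W\subseteq(V_{\bar y})^E$, and $h(\bar u)$ has type $V_{\bar x}$.

Put $g_{\bar x}(y)=\mu_y(h)$. If $\nu$ is the witness for $\bar y$, then $g_{\bar x}(y_i)=\nu(h\circ\mathrm{pr}_i)$. Thus $g_{\bar x}(\bar y)$ is obtained from the tuples in $h(C_{\bar y})$ by repeated coordinatewise application of $f$. As $f$ is a polymorphism, (i) follows. As $f$ is idempotent and $C_{\bar x}=\{\bar u\}$, we have $g_{\bar x}(\bar x)=h(\bar u)$, which gives (ii).

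*Step 2: revising rankings.* Let $\gamma$ be an $n_E$-revision for $E$. Colour each $k$-tuple $\bar u$ by the table of the rankings $\mathrm{rk}(\gamma(\bar j,\bar u))$, for $\bar j\in E^k$. We choose $n_E$ so that Lemma 1 gives a surjection $\theta:[n_E]\to[m]$ for any such colouring. Every ranking is realized by words of length $m$, so
$$\delta(\bar j,\mathrm{rk}(\bar u))=\mathrm{rk}(\gamma(\bar j,\bar u\theta))$$
defines $\delta(\bar j,\rho)$ for all $\bar j$ and all rankings $\rho$. It has three properties.

- (a) $\delta(\bar j^\tau,\rho^\tau)=\delta(\bar j,\rho)^\tau$, because $\gamma$ acts entrywise.
- (b) If $\rho$ orders $V\in\mathcal V$ and $\bar j\in V^E$, then $\delta(\bar j,\rho)$ orders $V$, by (R1).
- (c) If $\bar b\in(A^m)^k$ has type $V\in\mathcal V$, then $\delta(\bar b,\rho)$ is the same for all orderings $\rho$ of $V$, by (R2).

*Step 3: bringing the rankings into agreement.* List the maps of Step 1 in a fixed order as $g_1,\dots,g_K$. For each $\bar y\in X^k$, start with any ordering $\rho_0$ of $V_{\bar y}$ and set
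$$\rho_i=\delta(g_i(\bar y),\rho_{i-1}),\qquad\rho_{\bar y}=\rho_K.$$
By (i) and (b), every $\rho_i$ orders $V_{\bar y}$. One of the maps is $g_{\bar y}$. By (ii) and (c), the result of that step does not depend on the preceding ranking. Hence $\rho_{\bar y}$ does not depend on $\rho_0$.

In particular, we may compute $\rho_{\bar y^\tau}$ starting from $\rho_0^\tau$, which orders $V_{\bar y^\tau}$ by (2). Property (a) then gives $\rho_{\bar y^\tau}=(\rho_{\bar y})^\tau$. Together with (2), this establishes both conditions of Proposition 1. The program is therefore consistent. ∎

### A.6 Proof of Proposition 5

*Tractability.* Adding constraints to a program either leaves its answer set unchanged or makes it empty. Thus all $\Gamma_w$-programs are Siggers-closed if all $\Gamma$-programs are. By the proof of Corollary 1, it suffices to show that (E) holds for any set of templates whose programs are all Siggers-closed.

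Let $\Sigma$ be the set of Siggers operations on $A$. It is nonempty, since it contains the minimum with respect to any linear order. Let the domain of $E$ consist of all maps $j:\Sigma\to A^m$, and identify $A^m$ with the constant maps. Define a Siggers operation on $E$ by
$$f(j_1,\dots,j_4)(o)=o(j_1(o),\dots,j_4(o)),$$
where $o\in\Sigma$ acts letter by letter. Let $V^E$ be the closure of $V^W$ under $f$.

Fix $n$. Take the words in $A^n$ as objects, and attach $G_V$ to every $\bar u$ of type $V\in\mathcal V$. By Lemmas 3(b) and 5(b), the answer set of this program has projection exactly $V$ on $\bar u$. After removing links, Siggers-closedness gives operations $o_u\in\Sigma$ such that $V$ is preserved by applying $o_{u_i}$ in coordinate $i$.

Put $\gamma(j,u)=j(o_u)\cdot u$. For $\bar u$ of type $V$, the tuples $\bar j$ for which $\gamma(\bar j,\bar u)$ has type $V$ include $V^W$ and are closed under $f$. This proves (R1). For constant maps we have $\gamma(b,u)=b\cdot u$, which proves (R2). Hence $E\in\mathcal J_\infty$.

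*Hardness.* Let $F$ be a program on objects $X$ that is not Siggers-closed. In particular, $\mathrm{Ans}(F)\neq\emptyset$. Let $T$ have the single relation
$$\{\,((x,\omega(x)))_{x\in X}\mid\omega\in\mathrm{Ans}(F)\,\},$$
with the pairs occurring in it as domain.

A Siggers polymorphism of $T$ would give, for each $x$, a Siggers operation on the values taken at $x$. Such an operation extends to $A$ by sending new constant tuples to their entry and all other new tuples to a fixed letter. This would make $F$ Siggers-closed. So the retraction problem for $T$ is NP-hard by Fact 1(b).

Let $J$ contain $T$. If an element occurs in two different coordinates of the relation of $J$, there is no retraction, and we output $F$ with a tautology as the query. Otherwise discard the elements that occur in no tuple. Each remaining element has a unique coordinate $x\in X$.

Form $P$ by placing a copy of $F$ on every tuple of $J$. Let $Z$ be the set of worlds whose restriction to each copy lies in $\mathrm{Ans}(F)$. Every model of $P$ is contained in $Z$. Any $\omega\in\mathrm{Ans}(F)$ yields a member of $Z$, by giving all elements with coordinate $x$ the value $\omega(x)$. Hence $Z$ restricts to exactly $\mathrm{Ans}(F)$ on each copy, and $Z=\mathrm{Ans}(P)$.

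Now $J$ retracts onto $T$ iff some world in $Z$ assigns $a$ to every $(x,a)\in T$. This condition is a conjunction of a fixed number of literals. So a retraction exists iff the clause negating that conjunction is not entailed. Cautious reasoning is therefore coNP-hard. It is in coNP because $e$ is not entailed iff $P\cup\{\leftarrow e\}$ is consistent. ∎
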